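# The Weight of Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** PINQ lets a program split a table into $k$ parts, query the parts adaptively, and pay only for the most expensive one. Featherweight PINQ, the formal model of Ebadi and Sands, keeps only the case in which the parts are queried simultaneously. We ask how much budget a featherweight program needs to do the same work, and prove that the worst-case overhead is exactly $k$. This holds even if it may use every stable transformation, and any primitive queries of bounded range. The same method determines exactly when one sequence of pure privacy budgets can simulate another. In particular, no fixed number of $0.99\varepsilon$-private steps can replace an arbitrary $\varepsilon$-private step, and neither of the sequences $(\varepsilon,2\varepsilon)$ and $(2\varepsilon,\varepsilon)$ can replace the other.

## 1 Introduction

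A mechanism is $\varepsilon$-differentially private (below, *$\varepsilon$-private*) if adding or removing one record changes the probability of each event by a factor of at most $e^\varepsilon$ [5]. McSherry's PINQ [15] builds such mechanisms from primitive queries and stable table transformations. Queries on the same data are charged the sum of their costs. Queries on the parts of a partition are charged the maximum.

Ebadi and Sands [6] prove privacy for a core of this system, Featherweight PINQ. Their main simplification concerns partitions. In PINQ, the answer obtained from one part may determine the query put to the next. In Featherweight PINQ, all parts are queried in one step. The simplification removes the need to remember how a table was computed. They leave the soundness of the general construct to future work, and remark that its practical significance is unclear.

We ask about expressiveness: *can a featherweight program reproduce the behaviour of a PINQ program at a comparable budget?* There is reason to think that it might. The client cannot pass information from one part to another for free, but a transformation sees all the parts at once, and could make the adaptive choices inside the protected system.

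**Results.** We prove two theorems.

1. *Adaptive partition into $k$ parts is worth a factor of exactly $k$* (Theorem 1 and Corollary 1). A featherweight program can always pay for each part separately. For a short PINQ program that uses only noisy counts, no choice of stable transformations saves any fixed fraction of that price. If the model is extended to allow $r$ rounds inside a partition, the factor for this program becomes $\lceil k/r\rceil$.

2. *Budgets can be merged, but cannot be split or reordered* (Theorem 2). Arbitrary mechanisms with successive budgets $c_1,\dots,c_t$ can simulate arbitrary mechanisms with successive budgets $\varepsilon_1,\dots,\varepsilon_L$ if and only if the second sequence can be cut into consecutive blocks, the $j$th having sum at most $c_j$.

Both separations are strong: one side computes a value with probability close to one, and the other with probability close to zero.

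## 2 Chasing Pointers in PINQ

In this section we describe the program behind both theorems. Its input has $k$ parts. Part $i$ consists of $n_i$ numbered copies of an array $X_i:[M_{i-1}]\to[M_i]$, where $[M]=\{1,\dots,M\}$ and $M_0=1$. The *pointers* are
$$P_0=1,\qquad P_i=X_i(P_{i-1}),$$
and the task is to output $P_k$.

**Listing 1.** The program Chase
```
var parts = data.Partition(levels, x => x.level);
var p = 1;
foreach (var i in levels) {
   var q = p;
   var cells = parts[i].Partition(values[i], x => x.array[q]);
   p = ArgMax(values[i], v => cells[v].NoisyCount(epsilon));
}
Console.WriteLine(p);
```

The inner partition is an ordinary parallel query, and only the outer one is adaptive. Each part is queried once, so PINQ charges $\varepsilon$ in total.

We take a noisy count with parameter $\varepsilon$ to add an integer $Z$ with $\Pr[Z=z]\propto e^{-\varepsilon|z|}$. Our proofs also apply to continuous Laplace noise.

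**Lemma 1 (Accuracy).** *Let $0<\sigma<\varepsilon$. Suppose that one cell has $n$ records, and that the other cells are empty and number at most $2e^{(\varepsilon-\sigma)n}$. Then the non-empty cell has the largest noisy count, except with probability $3e^{-\sigma n/2}$.*

*Proof.* We have $\Pr[Z\ge x]=\Pr[Z\le -x]\le e^{-\varepsilon x}$ for $x\ge0$. Put $\tau=(1-\sigma/(2\varepsilon))n$. The noisy count of the non-empty cell is at most $\tau$ with probability at most $e^{-\sigma n/2}$. Some other count reaches $\tau$ with probability at most $2e^{(\varepsilon-\sigma)n-\varepsilon\tau}=2e^{-\sigma n/2}$. ∎

**Why the parts must differ in size.** Let $g(T)$ be the result of following the most common pointer in each part of $T$. Let $d(T)$ be the distance from $T$ to the nearest table with a different result. The transformation that returns $d(T)-1$ numbered copies of $g(T)$ has stability 1; this is the familiar distance to instability [4]. On our inputs $d(T)\ge\min_i n_i$. So if the parts have equal sizes, one transformation and one parallel query do the work of Chase at essentially the same cost.

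We therefore let $n_i$ grow geometrically, with $\log M_i$ just below $\varepsilon n_i$. Learning $P_i$ then takes nearly $\varepsilon$ of budget. Moreover, a small fraction of the bits of $P_i$ would identify the much shorter $P_{i-1}$ to anyone who knew $X_i$. We will show that this forces the pointers to be paid for one after another.

## 3 Idealised Programs

A table is a finite set of records, and $|T\ominus T'|$ is the size of the symmetric difference. A transformation $G$ is *$s$-stable* if $|G(T)\ominus G(T')|\le s|T\ominus T'|$. We allow the client every stable transformation. We will often use *group privacy*: under an $\eta$-private mechanism, the probabilities of an event on $T$ and on $T'$ are within a factor $e^{\eta|T\ominus T'|}$.

**Queries.** In the semantics of [6], after any trace each table variable holds $G(T)$, where $T$ is the input. The map $G$ is determined by the trace, and it is $s$-stable, where $s$ is the variable's scaling factor. A parallel query partitions $G(T)$ and applies an $\alpha$-private primitive independently to each cell. Its *cost* is $\eta=s\alpha$, and it is an $\eta$-private function of $T$. The trace also determines whether the query will be refused, so we may ignore refused queries.

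**Definition 1 (Strategy).** A *strategy* is a decision tree of finite depth. Each node carries a cost $\eta$ and an $\eta$-private query with discrete answers. The cost of the strategy is the supremum of the total costs of its branches.

A program with budget $B$, observed for finitely many steps, is a strategy of cost at most $B$. Such a strategy is $B$-private: as in [6], multiply the likelihood ratios along a branch.

Our bounds concern the average success probability on a random input. They extend from strategies to randomised clients by fixing the seed, and to unbounded running time by taking limits.

**Primitives.** The model of [6] leaves the primitives unspecified. Some restriction is needed, since otherwise Chase could itself be declared a primitive. The following one is mild.

**Definition 2 (Noisy value).** Let $\mathbb G=\mathbb Z^a\times\mathbb R^b$, equipped with a norm. A *noisy value of sensitivity $\Delta$* is a mechanism $T\mapsto F(T)+Z$ with values in $\mathbb G$, where $Z$ has a positive density $\varphi$ and
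$$\|F(T)-F(T')\|\le\Delta\,|T\ominus T'|,\qquad |\log\varphi(z)-\log\varphi(z')|\le\|z-z'\|.$$

A noisy value of sensitivity $\Delta$ is $\Delta$-private.

**Definition 3 (Additive query).** A query of cost $\eta$ is *$(\Lambda,r)$-additive* if its answer is a function of $r$ successive noisy values, each of sensitivity at most $\Lambda\eta$. Each of these uses fresh noise, and may be selected according to the earlier ones. A primitive is *$\Lambda$-additive* if, for every parameter $\alpha$, it is a $(\Lambda,1)$-additive query of cost $\alpha$.

We also consider an intermediate form of partition. In an *$r$-round partition*, the client partitions a table of scaling factor $s$, declares a budget $\alpha$ for each part, and is charged $s\alpha$. It then has $r$ adaptive rounds. In each round it may put one featherweight query to each part, within that part's budget. We regard the whole exchange as one query. It is $s\alpha$-private, since a change to one input record changes at most $s$ records across all the parts.

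**Lemma 2.**

1. *The noisy count is $1$-additive.*
2. *Every primitive with at most $K$ possible outputs is $4K$-additive.*
3. *If all primitives are $\Lambda$-additive, then every featherweight query is $(\Lambda,1)$-additive, and every $r$-round partition is $(\Lambda,r)$-additive.*

*Proof.* (1) Take $F(T)=|T|$ and $\|z\|=\alpha|z|$.

(2) By privacy, the set of possible outputs is the same for all tables. We may take it to be $\{0,\dots,K-1\}$, with probabilities $p_a(T)$. Let $E_0,\dots,E_{K-1}$ be independent standard exponential variables. For $a\ge1$ put
$$F(T)_a=\log\frac{p_a(T)}{p_0(T)},\qquad Z_a=\log\frac{E_0}{E_a}.$$
The position of the largest entry of $(0,F(T)+Z)$ is the $a$ that minimises $E_a/p_a(T)$. It therefore has the distribution $p(T)$; this is the Gumbel-max construction. The density of $Z$ is
$$\varphi(z)=(K-1)!\;e^{-\sum_a z_a}\Big(1+\sum_a e^{-z_a}\Big)^{-K},$$
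and $\|\nabla\log\varphi\|_1\le 2K$. Take the norm $2K\|\cdot\|_\infty$. Each coordinate of $F$ changes by at most $2\alpha$ per record, so the sensitivity is at most $4K\alpha$.

(3) Combine the noisy values of the cells in the product group, with the sum of their norms. The distances between corresponding cells add up to at most $s|T\ominus T'|$, so the sensitivity is at most $\Lambda s\alpha$. The same argument applies to each round of an $r$-round partition. ∎

Thus Definition 3 covers any collection of primitives that each return a machine word. It places no limit on the number of cells in a parallel query.

## 4 Lists of Guesses

In this section we give three ways to simplify a successful program. We measure what a program knows about a value by the size of a list of guesses that is likely to contain it.

**Layered tables.** Fix $\sigma>0$ and integers $R\ge2$ and $n_1\ge1$. Put
$$n_i=n_1R^{i-1},\qquad n_{\le i}=n_1+\dots+n_i\le\frac{R}{R-1}\,n_i,\qquad h_i=e^{\sigma n_i}.$$
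Let $X=(X_1,\dots,X_k)$ consist of independent random variables with finite ranges, and let
$$T=\{(i,X_i,u): 1\le i\le k,\ 1\le u\le n_i\}.$$
Write $X_{>i}=(X_{i+1},\dots,X_k)$, and let $T_{>i}$ be $T$ with parts $1,\dots,i$ deleted. Then $T_{>i}$ is a function of $X_{>i}$, and $|T\ominus T_{>i}|=n_{\le i}$. An *observation* is the output on $T$ of a mechanism that is defined on all tables.

**Definition 4 (List).** A *level-$i$ list from* an observation $V$ is a set computed from $V$ and $X_{>i}$. Bounds on its size are required to hold for all arguments. It is *short* if its size is at most $h_i$.

Each list is a list *for* some function $W$ of $X$, and it *succeeds* if it contains $W$. We say that one list replaces another *at a loss of $\zeta$* if its success probability is smaller by at most $\zeta$.

The first lemma removes a final private step, at the price of a longer list.

**Lemma 3 (Forgetting).** *Let $V'$ be the output of a $c$-private mechanism selected according to $V$. A level-$i$ list for $W$ from $(V,V')$, of size at most $\ell$, can be replaced at a loss of $1/h_i$ by a level-$i$ list from $V$ of size at most $\ell h_i\,e^{c\,n_{\le i}}$.*

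*Proof.* Given $V$ and $X_{>i}$, imagine running the final mechanism on $T_{>i}$ instead of $T$. Let $\rho(w)$ be the probability that the resulting list contains $w$. Then $\sum_w\rho(w)\le\ell$, so the list
$$\{w:\rho(w)\ge e^{-c\,n_{\le i}}/h_i\}$$
has the stated size. Now fix $X$ and $V$ such that this list omits $W$. By group privacy, the original list contains $W$ with probability at most $e^{c\,n_{\le i}}\rho(W)\le1/h_i$. ∎

The second lemma stops a noisy value from reading the small parts. Its price depends on the size of those parts, and not on $n_i$. It is the only one of the three that uses additivity.

**Lemma 4 (Detaching).** *Let $A=F(T)+Z$ be a noisy value of sensitivity at most $\Delta$, selected according to $V$, and let $A'=F(T_{>j})+Z$. A level-$i$ list for $W$ from $(V,A)$, of size at most $\ell$, can be replaced at a loss of $1/h_i$ by a level-$i$ list from $(V,A')$ of size at most $\ell h_i\,e^{2\Delta n_{\le j}}$.*

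*Proof.* Condition on $V$ and $X_{>i}$, and let $\nu$ be the conditional law of $X$. Write $T(x)$ for the table when $X=x$. The posterior probability that $W=w$, given $A=a$, is
$$\mu_a(w)=\frac{\sum_{x:\,W(x)=w}\nu(x)\,\varphi(a-F(T(x)))}{\sum_x\nu(x)\,\varphi(a-F(T(x)))}.$$
The probability that the given list succeeds while $\mu_A(W)<1/(\ell h_i)$ is at most $1/h_i$.

Replacing $a$ by $a'$ changes each term of both sums by a factor of at most $e^{\|a-a'\|}$. Since $\|A-A'\|\le\Delta n_{\le j}$, we have $\mu_{A'}(W)\ge e^{-2\Delta n_{\le j}}\mu_A(W)$. We may therefore take the list
$$\{w:\mu_{A'}(w)\ge e^{-2\Delta n_{\le j}}/(\ell h_i)\}.$$
It has the stated size because $\mu_{A'}$ sums to one. ∎

The third lemma turns a little knowledge at one level into almost complete knowledge at the level below.

**Lemma 5 (Pulling back).** *Let $V$ be $D$-private, put $q=\lceil2D/\sigma\rceil+2$, and suppose $q\le h_1$. Let $i\ge2$. For $(p,e)\in I\times E$, let $U_{p,e}$ be a function of $X_i$ that is uniform on a finite set $\Omega$. Suppose that the families $(U_{p,e})_{e\in E}$, for $p\in I$, are independent, and that $|I||E|\le\sqrt{h_i}$.*

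*Let $p^*$ and $e^*$ be functions of $X$. A level-$i$ list for $U_{p^*,e^*}$ from $V$, of size at most $|\Omega|/h_i$, can be replaced at a loss of $1/h_i$ by a short level-$(i-1)$ list for $p^*$ from $V$.*

*Proof.* Let $S$ be the given list, and put
$$S'=\{p\in I: U_{p,e}\in S\text{ for some }e\in E\}.$$
This set is computed from $V$ and $X_{>i-1}$, and it contains $p^*$ whenever $S$ succeeds. We use $S'$ if $|S'|<q$, and the empty list otherwise. It remains to bound $\Pr[|S'|\ge q]$.

First let the mechanism run on $T$ with part $i$ deleted. Then $S$ is independent of $X_i$. Given $S$, the events $p\in S'$ are independent, and each has probability at most $|E|/h_i$. Hence in this experiment
$$\Pr[|S'|\ge q]\le(|I||E|/h_i)^q\le h_i^{-q/2}\le e^{-Dn_i}/h_i.$$
For each fixed $X$, restoring part $i$ multiplies the probability of this event by at most $e^{Dn_i}$. ∎

## 5 The Cost of Partition

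We can now state the separation. The input is a layered table in which the $X_i$ are uniformly random arrays, with pointers as in Section 2.

**Theorem 1.** *Let $k,r\ge1$ be integers, and let $\varepsilon>0$, $\Lambda\ge1$ and $\gamma,\beta\in(0,1)$. There are sizes $n_i$ and $M_i$ such that:*

1. *For all arrays, Chase with parameter $\varepsilon$ outputs $P_k$ with probability at least $1-\beta$.*
2. *For uniformly random arrays, every strategy of $(\Lambda,r)$-additive queries with cost at most $(1-\gamma)\lceil k/r\rceil\,\varepsilon$ outputs $P_k$ with probability at most $\beta$.*

*For fixed $\Lambda,\gamma,\beta$ and for $\varepsilon\le1$, the table has $2^{O(k)}/\varepsilon$ records.*

The proof is an induction on the budget, and appears in Appendix A. For $r=1$ the idea is as follows. We cut the last $(1-\gamma)\varepsilon$ of spending from a successful program. By Lemma 3, the program knew a little about $P_k$ even without it. One query straddles the cut, and Lemma 4 detaches that query from the small parts. Lemma 5 then gives a short list for an earlier pointer. A list at that level is given the large parts for free, so it can simulate the detached query by itself.

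Call a PINQ program a *$k$-part program* if it partitions its input into $k$ parts and then issues featherweight commands on individual parts, in any adaptive order, spending at most $\varepsilon$ on each. PINQ runs it with budget $\varepsilon$.

**Corollary 1 (The overhead is exactly $k$).** *Suppose that the primitives include the noisy count, and are all $\Lambda$-additive for some $\Lambda$. Every $k$-part program can be simulated exactly in Featherweight PINQ with budget $k\varepsilon$. For every $B<k\varepsilon$, there is a $k$-part program such that each featherweight program with budget $B$ differs from it, on some table, by at least $0.99$ in total variation distance.*

*Proof.* For the simulation, obtain each part with `Where` and pay the sum of the costs. For the lower bound, use Lemma 2 and Theorem 1 with $r=1$, $\beta=1/200$ and $(1-\gamma)k\varepsilon\ge B$. ∎

Chase can be run as $\lceil k/r\rceil$ successive $r$-round partitions. So the constant in Theorem 1 is optimal for every $r$, and no bounded number of rounds recovers the power of PINQ's partition.

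## 6 The Cost of Sequencing

Lemmas 3 and 5 hold for all private mechanisms. In this section we use them to compare sequential compositions, with no restriction on the primitives.

**Definition 5.** A *composition of type $(c_1,\dots,c_t)$* runs $t$ mechanisms in turn and returns a function of their outputs. The $j$th mechanism is $c_j$-private, uses fresh randomness, and may be selected according to the earlier outputs.

A sequence $(\varepsilon_1,\dots,\varepsilon_L)$ *fits into* $(c_1,\dots,c_t)$ if there are $0=a_0\le a_1\le\dots\le a_t=L$ such that
$$\sum_{a_{j-1}<a\le a_j}\varepsilon_a\le c_j\qquad(1\le j\le t).$$

**Theorem 2.** *Let $\vec\varepsilon=(\varepsilon_1,\dots,\varepsilon_L)$ and $\vec c=(c_1,\dots,c_t)$ be sequences of positive numbers.*

1. *If $\vec\varepsilon$ fits into $\vec c$, then every composition of type $\vec\varepsilon$ is simulated exactly by one of type $\vec c$.*
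2. *Otherwise, for every $\beta>0$ there are a random table $T$ and a value $W(T)$ with the following property. Some composition of type $\vec\varepsilon$ outputs $W(T)$ with probability at least $1-\beta$, and every composition of type $\vec c$ does so with probability at most $\beta$.*

*In the second case, each step of the successful composition is a $t$-part PINQ program that uses only noisy counts.*

The first statement is the sequential composition principle, applied to each block. The second says that this principle gives all the simulations there are. Its proof, in Appendix B, runs $L$ chains of pointers through the same table.

For example, $(\varepsilon)$ does not fit into $(0.99\varepsilon,\dots,0.99\varepsilon)$, whatever the length of the latter. Nor does either of $(\varepsilon,2\varepsilon)$ and $(2\varepsilon,\varepsilon)$ fit into the other. The first example shows that a cap on the cost of a single query cannot be offset by a larger global budget.

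**Corollary 2.** *Let $0<c<\varepsilon$ and $B,\beta>0$. Some PINQ program with budget $\varepsilon$ solves a task with probability at least $1-\beta$, whereas every featherweight program with budget $B$ whose queries each cost at most $c$ solves it with probability at most $\beta$. The primitives may be arbitrary.*

*Proof.* Group the queries greedily into consecutive blocks of cost at most $c$. Given the past, each block is a $c$-private mechanism. Two adjacent blocks together cost more than $c$, so there are at most $t=\lceil2B/c\rceil+1$ blocks. Apply Theorem 2 to $(\varepsilon)$ and the sequence of $t$ copies of $c$. ∎

## 7 Related Work

The model, and the observation that its parallel query is less general than PINQ's partition, are due to Ebadi and Sands [6]. Later work on adaptive parallel composition, such as the Ektelo kernel [22] and the concurrent composition theorems of Henzinger, Safavi and Vadhan [8], concerns when such programs are private. We know of no earlier lower bound on the budget needed to simulate them in the featherweight model.

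The closest work is on interaction in local differential privacy. Kasiviswanathan et al. [12] separate interactive from non-interactive protocols. Joseph, Mao, Neel and Roth [9] relate full and sequential interactivity. Joseph, Mao and Roth [10] use pointer chasing to separate every number of rounds from the next, and the idea of using that task to measure adaptivity under privacy is theirs. In those lower bounds each message depends on a single record. They do not apply once transformations can read the whole table: as Section 2 shows, pointer chasing with equal parts is then easy.

Pointer chasing and round elimination come from communication complexity [19, 18, 17]. Lemma 3 is a list version of the packing argument [7]. The decoupling in Lemma 5 is the argument that bounds the max-information of a private mechanism [3]. Lemma 4 uses the regularity of a density smoothed by noise, as do Polyanskiy and Wu [20] in their work on the continuity of entropy.

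Other recent work studies the power of restricted privacy APIs. Asi et al. [1] prove a lower bound for selection from Gaussian sums of per-record functions, and overcome it with a sparse vector primitive. Answering a question of Steinke [21], Leeman and Manurangsi [13] obtain nearly optimal selection from Gaussian answers to general low-sensitivity queries. The contrast shows how much power general queries add. Theorem 1 allows their counterpart in PINQ, namely arbitrary stable transformations.

The optimal composition theorems [11, 2] determine the privacy guarantee of a composition of a given type. That guarantee concerns two neighbouring tables at a time, and is symmetric in the budgets. Theorem 2 concerns what the composition can compute on all tables, and shows that this depends on their order.

## 8 Limitation and Extension

**Size of the tables.** Our tables are exponential in $k$. In terms of the number $n$ of records, Theorem 1 gives an overhead of $\Omega(\log(\varepsilon n))$, and we make no claim that the full factor $k$ is needed on smaller tables.

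The records themselves can be short. The proof of Lemma 5 uses only $q$-wise independence, and in Theorem 1 we have $q=O(k)$ for fixed $\Lambda$ and $\gamma$. Since $M_i$ is chosen to be a power of two, $X_i$ may be a random polynomial of degree less than $q$ over the field of size $M_i$. It is then described by $O(k\varepsilon n_i)$ bits.

**Primitives of unlimited range.** In Theorem 1 the primitives are fixed before the table. An API that offers the exponential mechanism [16] over a client-supplied range of unlimited size is not covered, and it can solve our task. Take all paths $(p_1,\dots,p_k)$ as the range, and let a record of part $i$ score one for each path with $X_i(p_{i-1})=p_i$. Whether another task separates PINQ from that extension remains open. Theorem 2 and Corollary 2 do apply to it.

**Other notions of privacy.** Our results concern pure differential privacy with additive budgets, as in PINQ. They say nothing about accounting based on approximate or concentrated privacy. Definition 5 also excludes mechanisms that keep secret state between steps, such as gradual release [14].

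**Paying with data.** Making $u$ copies of every record is a $u$-stable transformation. So the overhead can also be read as a cost in data. With budget $\varepsilon$, a featherweight program still fails on the table of Theorem 1 when each record is repeated $u\le(1-\gamma)k$ times.

## 9 Conclusion

Restricting partitions to simultaneous queries gives Featherweight PINQ its simple bookkeeping. In the worst case it also forfeits the entire saving of parallel composition, and stable transformations cannot win that saving back. The programs that show this also determine how sequences of pure privacy budgets compare: steps may be added, enlarged, or merged with their neighbours, and no other exchange is valid in general.

## References

1. H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar and S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
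2. J. Murtagh and S. Vadhan. The complexity of computing the optimal composition of differential privacy. TCC 2016.
3. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. NIPS 2015.
4. C. Dwork and J. Lei. Differential privacy and robust statistics. STOC 2009.
5. C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
6. H. Ebadi and D. Sands. Featherweight PINQ. arXiv:1505.02642, 2015.
7. M. Hardt and K. Talwar. On the geometry of differential privacy. STOC 2010.
8. M. Henzinger, R. Safavi and S. Vadhan. Concurrent composition for differentially private continual mechanisms. arXiv:2411.03299, 2024.
9. M. Joseph, J. Mao, S. Neel and A. Roth. The role of interactivity in local differential privacy. FOCS 2019.
10. M. Joseph, J. Mao and A. Roth. Exponential separations in local differential privacy. SODA 2020.
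11. P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. ICML 2015.
12. S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? SIAM J. Comput. 40(3), 2011.
13. E. Leeman and P. Manurangsi. Nearly-optimal private selection via Gaussian mechanism. FORC 2026.
14. F. Koufogiannis, S. Han and G. J. Pappas. Gradual release of sensitive data under differential privacy. J. Privacy and Confidentiality 7(2), 2016.
15. F. McSherry. Privacy integrated queries: an extensible platform for privacy-preserving data analysis. SIGMOD 2009.
16. F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS 2007.
17. P. B. Miltersen, N. Nisan, S. Safra and A. Wigderson. On data structures and asymmetric communication complexity. J. Comput. Syst. Sci. 57(1), 1998.
18. N. Nisan and A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput. 22(1), 1993.
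19. C. H. Papadimitriou and M. Sipser. Communication complexity. J. Comput. Syst. Sci. 28(2), 1984.
20. Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. IEEE Trans. Inf. Theory 62(7), 2016.
21. T. Steinke. Open problem: selection via low-sensitivity queries. DifferentialPrivacy.org, 2025.
22. D. Zhang, R. McKenna, I. Kotsogiannis, M. Hay, A. Machanavajjhala and G. Miklau. Ektelo: a framework for defining differentially-private computations. SIGMOD 2018.

## A Proof of Theorem 1

**Parameters.** Put
$$\sigma=\gamma\varepsilon/7,\qquad c=(1-\gamma)\varepsilon=\varepsilon-7\sigma,\qquad R=\lceil8\Lambda\varepsilon/\sigma\rceil,\qquad D=3\Lambda k\varepsilon.$$
Let $n_1$ be the least integer with $\sqrt{h_1}\ge8^kR/\beta$. For $i\ge1$, let $M_i$ be the least power of two that is at least $e^{(\varepsilon-\sigma)n_i}$. Write $\zeta=1/h_1$, so that each use of Lemma 3, 4 or 5 loses at most $\zeta$.

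The table has at most $2n_1R^{k-1}$ records, which gives the stated size. Also $\lceil2D/\sigma\rceil+2\le kR+2\le h_1$, as Lemma 5 requires. We record four inequalities:
$$h_i\le e^{(\varepsilon-4\sigma)n_i}\le e^{(\varepsilon-2\sigma)n_i}\le M_i/h_i,\tag{1}$$
$$M_{i-1}\le e^{\varepsilon n_{i-1}}\le\sqrt{h_i}\qquad(i\ge2),\tag{2}$$
$$c\,n_{\le i}\le(c+\sigma)n_i,\tag{3}$$
$$2\Lambda(d+1)\varepsilon\,n_{\le i-d}\le\sigma n_i\qquad(1\le d<i).\tag{4}$$
Here (1) uses $5\sigma\le\varepsilon$, (2) uses $h_1\ge2$ and $\varepsilon/R\le\sigma/2$, and (3) uses $\varepsilon/(R-1)\le\sigma$. For (4), note that $n_{\le i-d}\le2n_iR^{-d}$ and $(d+1)R^{-d}\le2/R$.

By Lemma 1 and a union bound, Chase fails with probability at most $3k/\sqrt{h_1}\le\beta$. This proves the first statement.

**The induction.** Let $t=\lceil k/r\rceil$. For $1\le m\le t$ put $i_m=k-(t-m)r$, so that $i_1\ge1$ and $i_t=k$. Let $\pi_m$ be the supremum of the success probabilities of short level-$i_m$ lists for $P_{i_m}$, from transcripts of strategies of $(\Lambda,r)$-additive queries with cost at most $mc$. An output is a list of size one, so it suffices to show that $\pi_t\le\beta$.

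By (3), Lemma 3 turns a short level-$i$ list into one of size at most
$$h_i^2\,e^{(c+\sigma)n_i}=e^{(\varepsilon-4\sigma)n_i}.$$
Call a level-$i$ list *moderate* if it meets this bound. By (1), short lists are moderate, and moderate lists have size at most $M_i/h_i$.

**Base case: $m=1$.** Put $i=i_1$, and use Lemma 3 to forget the entire transcript. The result is a moderate list computed from $X_{>i}$ alone. The pointer $P_i$ is uniform on $[M_i]$ and independent of $X_{>i}$, so this list succeeds with probability at most $\zeta$. Hence $\pi_1\le2\zeta$.

**Inductive step: $m\ge2$.** Take a strategy of cost at most $mc$, and a short level-$i_m$ list from its transcript.

**Step 1: cut the strategy.** Call the first query that takes the total cost above $(m-1)c$ *critical*. On a branch with no such query, append a constant query of cost zero and call that critical. Let $Y$ be the transcript before the critical query, let $\eta$ be that query's cost, and let $A_1,\dots,A_r$ be its noisy values.

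What follows the critical query costs at most $c$. So Lemma 3 gives, at a loss of $\zeta$, a moderate level-$i_m$ list $S$ from $(Y,A_1,\dots,A_r)$.

Let $J$ be the least positive integer such that the cost of $Y$ is at most $Jc$. Then $1\le J\le m-1$. We will show, for each $j<m$, that
$$\Pr[J=j\text{ and }P_{i_m}\in S]\le\pi_j+2k\zeta.\tag{5}$$

**Step 2: restrict to $J=j$.** Put $d=m-j$, so that $rd=i_m-i_j\le k$. Let $V=Y$ if $J=j$, and $V=\bot$ otherwise. When $V=\bot$, take the $A_u$ to lie in the trivial group and take $S$ to be empty. Then $S$ is a moderate list from $(V,A_1,\dots,A_r)$, and its success probability is the left side of (5).

The observation $V$ can be computed by a strategy of cost at most $jc$. Run the original strategy until its next query is critical or would take the cost above $jc$. At that point we know whether $J=j$, and if so we know $Y$.

When $J=j$, the cost of $Y$ is at least $(j-1)c$, and so $\eta\le(d+1)c$. Each $A_u$ therefore has sensitivity at most $\Delta=\Lambda(d+1)\varepsilon$.

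**Step 3: remove one noisy value.** Let $1\le u\le r$ and $i=i_j+ud$. Suppose that we have a moderate level-$i$ list for $P_i$ from $(V,A_1,\dots,A_u)$. We replace it, at a loss of $(d+1)\zeta$, by a short level-$(i-d)$ list for $P_{i-d}$ from $(V,A_1,\dots,A_{u-1})$.

Write $A_u=F(T)+Z$ and $A'_u=F(T_{>i-d})+Z$. By Lemma 4 and (4), at a loss of $\zeta$ we obtain a level-$i$ list from
$$V^*=(V,A_1,\dots,A_{u-1},A'_u)$$
of size at most $e^{(\varepsilon-2\sigma)n_i}\le M_i/h_i$.

Deleting parts is a 1-stable transformation, so $A'_u$ also has sensitivity at most $\Delta$. Moreover
$$jc+r\Delta\le k\varepsilon+2\Lambda rd\,\varepsilon\le D,$$
so $V^*$ is $D$-private.

Apply Lemma 5 with $I=[M_{i-1}]$, a one-element set $E$, $U_{p,e}=X_i(p)$ and $p^*=P_{i-1}$. Its hypothesis on $|I||E|$ is (2). The result is a short level-$(i-1)$ list for $P_{i-1}$ from $V^*$. By (1), this list is small enough for the lemma to apply again. After $d$ applications, at a loss of $d\zeta$, we have a short level-$(i-d)$ list for $P_{i-d}$ from $V^*$.

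A list at this level is given $X_{>i-d}$, and hence $T_{>i-d}$. It can therefore generate $A'_u$ from $(V,A_1,\dots,A_{u-1})$ and an independent random seed. Fix a value of the seed that does not decrease the success probability. This gives the required list.

**Step 4: conclude.** Since short lists are moderate, we can apply Step 3 for $u=r,r-1,\dots,1$. The total loss is at most $r(d+1)\zeta\le2k\zeta$. We end with a short level-$i_j$ list for $P_{i_j}$ from $V$, which succeeds with probability at most $\pi_j$ by Step 2. This proves (5).

Summing over $j$, and adding the loss in Step 1, gives
$$\pi_m\le\zeta+\sum_{j<m}(\pi_j+2k\zeta)\le2k^2\zeta+\sum_{j<m}\pi_j.$$
Together with the base case, this gives $\pi_m\le2^mk^2\zeta$. Hence $\pi_t\le2^kk^2/h_1\le\beta$. ∎

## B Proof of Theorem 2

If $\vec\varepsilon$ fits into $\vec c$, run the $j$th block as a single mechanism that returns all the outputs of that block. It is $c_j$-private by sequential composition. From now on, suppose that $\vec\varepsilon$ does not fit into $\vec c$.

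**Parameters.** Cut the sequence greedily. Put $a_0=0$, and let $a_j$ be the largest index between $a_{j-1}$ and $L$ with $\sum_{a_{j-1}<a\le a_j}\varepsilon_a\le c_j$. By assumption $a_t<L$. Put $b_j=a_j+1$. Then $1=b_0\le b_1\le\dots\le b_t\le L$, and maximality gives
$$g_j:=\sum_{b_{j-1}\le a\le b_j}\varepsilon_a>c_j\qquad(1\le j\le t).$$

Choose $\sigma$ with $0<\sigma<\min_a\varepsilon_a$ and $(L+4)\sigma\le\min_j(g_j-c_j)$. Choose an integer $R\ge2$ with
$$\frac{\max_jc_j}{R-1}\le\sigma,\qquad\frac{\sum_a\varepsilon_a}{R}\le\frac\sigma2.$$
Put $D=\sum_jc_j$. Choose $n_1$ so that $h_1\ge\lceil2D/\sigma\rceil+2$ and $3Lt/\sqrt{h_1}\le\beta$, and write $\zeta=1/h_1$.

**The table.** We use a layered table with $t$ parts, carrying $L$ chains of pointers. For $1\le a\le L$, put $M_{a,0}=1$, and for $i\ge1$ put $M_{a,i}=\lceil e^{(\varepsilon_a-\sigma)n_i}\rceil\le e^{\varepsilon_an_i}$. The variable $X_i$ consists of $L$ independent, uniformly random arrays
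$$X_{a,i}:[M_{1,i-1}]\times\dots\times[M_{a,i-1}]\to[M_{a,i}].$$
The pointers are
$$P_{a,0}=1,\qquad P_{a,i}=X_{a,i}(P_{1,i-1},\dots,P_{a,i-1}),$$
and the value to be computed is $W=(P_{1,t},\dots,P_{L,t})$.

**A composition of type $\vec\varepsilon$.** Step $a$ runs Chase on chain $a$ with parameter $\varepsilon_a$, and returns all $t$ of its pointers. It takes the first $a-1$ arguments of each array from the outputs of the earlier steps. For any values of those outputs, this is a $t$-part program with budget $\varepsilon_a$. By Lemma 1, all the pointers are correct except with probability $3Lt/\sqrt{h_1}\le\beta$.

**Compositions of type $\vec c$.** Fix such a composition, and let $V_j$ consist of its first $j$ outputs. Each $V_j$ is $D$-private. Let $\pi_j$ be the supremum of the success probabilities of short level-$j$ lists for $(P_{1,j},\dots,P_{b_j,j})$ from $V_j$. The composition outputs $W$ with probability at most $\pi_t$. We show by induction that $\pi_j\le2j\zeta$.

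Take such a list, and project it onto the chains $b_{j-1},\dots,b_j$. It becomes a short list for
$$W_j=(P_{a,j})_{b_{j-1}\le a\le b_j}\in\Omega_j,\qquad\Omega_j=\prod_{b_{j-1}\le a\le b_j}[M_{a,j}].$$
Use Lemma 3 to forget the $j$th mechanism. At a loss of $\zeta$, we obtain a level-$j$ list for $W_j$ from $V_{j-1}$ of size at most
$$h_j^2\,e^{c_jn_{\le j}}\le e^{(c_j+3\sigma)n_j}\le e^{(g_j-L\sigma-\sigma)n_j}\le|\Omega_j|/h_j.$$

**Base case: $j=1$.** The list depends only on $X_{>1}$. The tuple $W_1$ is uniform on $\Omega_1$ and independent of $X_{>1}$. Hence $\pi_1\le2\zeta$.

**Inductive step: $j\ge2$.** Put
$$I=\prod_{a\le b_{j-1}}[M_{a,j-1}],\qquad E=\prod_{b_{j-1}<a\le b_j}[M_{a,j-1}],$$
where an empty product has one element. For $(p,e)\in I\times E$, define $U_{p,e}\in\Omega_j$ by letting its coordinate $a$ be $X_{a,j}$ applied to the first $a$ entries of $(p,e)$. The hypotheses of Lemma 5 hold:

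- Each $U_{p,e}$ is uniform on $\Omega_j$, since its coordinates come from independent arrays.
- Every argument used by $U_{p,e}$ begins with $p$, since $a\ge b_{j-1}$. Families with different $p$ therefore read disjoint array entries, and are independent.
- We have $|I||E|\le e^{(\sum_a\varepsilon_a)n_{j-1}}\le\sqrt{h_j}$.
- We have $W_j=U_{p^*,e^*}$, where $p^*=(P_{a,j-1})_{a\le b_{j-1}}$ and $e^*=(P_{a,j-1})_{b_{j-1}<a\le b_j}$.

At a further loss of $\zeta$, the lemma gives a short level-$(j-1)$ list for $p^*$ from $V_{j-1}$. Hence $\pi_j\le\pi_{j-1}+2\zeta$.

It follows that $\pi_t\le2t/h_1\le\beta$. ∎
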